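# Minimax Rates for Kernel PCA in Terms of the Spectrum of the Squared Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanchard, Bousquet and Zwald bounded the excess reconstruction error of kernel PCA by the eigenvalue tails of $K_2$, the integral operator of the squared kernel. We determine, up to universal constants, the best bound in expectation that these tails can give. The result covers kernels bounded by one, every tail profile given by a positive non-increasing sequence of sum at most one, and any number $d$ of components up to the sample size $n$. Kernel PCA attains the bound. For the linear kernel on the unit ball of $\ell_2$, no estimator has a better worst-case rate. For decay $j^{-\alpha}$, the minimax rate increases with $d$ if $1<\alpha\le2$, and decreases to a floor $n^{-1+1/\alpha}$ if $\alpha>2$.

For polynomial decay we also find the optimal dependence on the eigengap, for gaps up to a constant fraction of the largest possible one. We show that empirical recentering leaves these polynomial rates unchanged.

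## 1 Introduction

Kernel PCA maps a sample of size $n$ into a reproducing kernel Hilbert space and keeps the $d$-dimensional subspace that fits it best. Its accuracy is measured by the excess reconstruction error over the best such subspace. For a bounded kernel $k$, Shawe-Taylor, Williams, Cristianini, and Kandola (2005) obtained the order $\sqrt{d/n}$. Blanchard, Bousquet, and Zwald (2007) proved a localized bound whose main term is, up to constants,

$$\inf_{h\ge0}\Bigg\{\frac{B_dh}{n}+\sqrt{\frac dn\sum_{j>h}\lambda_j(K_2)}\Bigg\},\tag{1}$$

where $B_d$ is inversely proportional to an eigengap.

The distinctive feature of (1) is the operator in it. The algorithm estimates the leading eigenspace of the integral operator $K_1$ with kernel $k$, whereas $K_2$ has kernel $k^2$ and describes fourth moments. Blanchard et al. observe that their bounds do not have the right behavior in $d$, and single this out as an open problem. They also leave open the combination of localization with recentering.

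We ask what the best bound depending on the tails of $K_2$ is, and obtain three answers.

- Without a gap assumption, we compute the minimax excess error for arbitrary tail profiles (Theorem 4.1). For $k\le1$ and $d\le n$, the formula gives the following rates.

| decay of $\lambda_j(K_2)$ | minimax excess error |
|---|---|
| $j^{-\alpha}$, $1<\alpha<2$ | $d^{1-\alpha/2}\,n^{-1/2}$ |
| $j^{-2}$ | $\log(2d)\,n^{-1/2}$ |
| $j^{-\alpha}$, $\alpha>2$ | $d^{-\frac{(\alpha+1)(\alpha-2)}{4\alpha}}\,n^{-1/2}+n^{-1+1/\alpha}$ |
| $e^{-aj}$ | $e^{-ad/4}\sqrt{\log(2d)/n}+\min(d,\log 2n)/n$ |

- Under a gap assumption, we prove upper and lower bounds that match for polynomial decay, for gaps up to a constant fraction of the largest possible one (Theorem 4.2).

- We prove a localized bound for recentered kernel PCA in terms of the uncentered operator $K_2$. It is optimal in the same range (Theorem 4.4).

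The unusual exponents come from the way $K_2$ constrains $K_1$. Decay $j^{-\alpha}$ for $K_2$ allows $\lambda_d(K_1)$ to be as large as $d^{-(\alpha+1)/2}$. About $d^{(\alpha+1)/(2\alpha)}$ directions of this variance can be carried by rare points of norm one. These directions are hard to rank against directions of similar variance carried by frequent short points.

All risk bounds are in expectation. The upper bounds hold for every kernel satisfying our assumptions. The lower bounds use the linear kernel on the unit ball of $\ell_2$, so particular kernels may admit better rates.

Section 2 fixes the framework. Section 3 compares the spectra of $K_1$ and $K_2$. Section 4 states the minimax results, and Section 5 discusses earlier work. The upper and lower bounds are proved in Appendices A and B.

## 2 Preliminaries

We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants. In the polynomial and exponential examples, the constants may also depend on the decay parameters. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Hilbert-Schmidt inner product and norm, and $\|\cdot\|_{op}$ is the operator norm. Eigenvalues are listed in non-increasing order and padded with zeros.

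### 2.1 Reconstruction error

Let $k\le1$ be a measurable positive definite kernel with separable feature space, and let $\varphi=k(X,\cdot)$. After an isometric embedding, $\varphi$ is a random element of the unit ball of $\ell_2$. We denote its law by $P$, and the empirical measure of $n$ independent copies by $P_n$. Conversely, every law on this ball arises from the linear kernel.

Let $C_1=P(\varphi\otimes\varphi^*)$ and $E=(P_n-P)(\varphi\otimes\varphi^*)$. The eigenvalues $\lambda_j$ of $C_1$ are those of $K_1$. For a subspace $V$ with projector $\Pi_V$, put
$$R(V)=P\|\varphi-\Pi_V\varphi\|^2,\qquad R_n(V)=P_n\|\varphi-\Pi_V\varphi\|^2 .$$
Let $V_d$ and $\widehat V_d$ minimize $R$ and $R_n$ in dimension $d$, so that $\widehat V_d$ is the output of kernel PCA. The excess error is $\mathcal E(V)=R(V)-R(V_d)$.

Let $\dim V=d$ and $D=\Pi_V-\Pi_{V_d}$. For $\theta\in[\lambda_{d+1},\lambda_d]$ we have
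$$\mathcal E(V)=\big\||C_1-\theta|^{1/2}D\big\|^2\tag{2}$$
(Reiß and Wahl, 2020, Lemma 2.6). Indeed, $\mathcal E(V)=-\operatorname{tr}((C_1-\theta)D)$. In an eigenbasis $(v_j)$ of $C_1$ whose first $d$ vectors span $V_d$, the number $\langle Dv_j,v_j\rangle$ equals $-\|Dv_j\|^2$ for $j\le d$ and $\|Dv_j\|^2$ otherwise. We also use
$$\|D\|_{op}\le1,\qquad\|D\|^2\le2d,\qquad(\lambda_d-\lambda_{d+1})\|D\|^2\le2\mathcal E(V),\tag{3}$$
the last of which follows from (2).

For $V=\widehat V_d$, set
$$\Delta=\langle D,E\rangle=\mathcal E(\widehat V_d)+R_n(V_d)-R_n(\widehat V_d)\ \ge\ \mathcal E(\widehat V_d).$$
Its expectation is the generalization gap $\mathbb E[R(\widehat V_d)-R_n(\widehat V_d)]$.

### 2.2 Main framework and assumptions

Throughout, $1\le d\le n$, and $\mu_1\ge\mu_2\ge\dots>0$ satisfies $\sum_j\mu_j\le1$. For a non-increasing nonnegative sequence $a$, write $a\preceq\mu$ if
$$\sum_{j>h}a_j\le\sum_{j>h}\mu_j\qquad\text{for all }h\ge0 .$$
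Let $\mathcal P(\mu)$ be the set of laws on the unit ball of $\ell_2$ with $\lambda(K_2)\preceq\mu$. This constrains exactly the tail sums that appear in (1). Let $\mathcal P(\mu,\gamma)$ be the subset where $\lambda_d-\lambda_{d+1}\ge\gamma$. Define
$$\mathfrak M(\gamma)=\inf_{\widetilde V}\sup_{P\in\mathcal P(\mu,\gamma)}\mathbb E\,\mathcal E(\widetilde V),\qquad\mathfrak G(\gamma)=\sup_{P\in\mathcal P(\mu,\gamma)}\mathbb E\Delta,$$
where $\widetilde V$ ranges over all $d$-dimensional estimators, which may depend on $\mu$ and $\gamma$. The worst expected excess error of kernel PCA lies between $\mathfrak M(\gamma)$ and $\mathfrak G(\gamma)$.

### 2.3 Spectral quantities

Let $N(t)=\sum_j\min(1,\mu_j/t)$, and let $t_m$ be the unique solution of $N(t_m)=m$. Define
$$\mu^{(m)}_j=\mu_j\vee t_m\quad(j\le m),\qquad\Lambda_m=\Big(\sum_{j\le m}1/\mu_j^{(m)}\Big)^{-1/2}.$$
Thus $\mu^{(m)}$ keeps the terms of $\mu$ above $t_m$ and regroups the remaining mass into pieces of size $t_m$. Consequently,
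$$\sum_{j\ge1}f(\mu_j)=\sum_{j\le m}f(\mu^{(m)}_j)\qquad\text{if $f$ is linear on $[0,t_m]$ and $f(0)=0$.}\tag{4}$$
The sequence $\Lambda_m$ decreases. Since $mt_m\le\sum_j\mu_j^{(m)}\le1$, the bound $\Lambda_m\ge\sqrt{t_m/m}$ and the Cauchy-Schwarz inequality give
$$t_m\le\Lambda_m\le1/m.\tag{5}$$

Our rates are expressed through
$$\psi_\gamma(s)=\min\Big(\sqrt{\frac sn},\frac s{n\gamma}\Big),\qquad F_m(\tau,\gamma)=\sum_{j\le m}\psi_\gamma\big(\mu_j^{(m)}\wedge\tau\big),$$
with $\psi_0(s)=\sqrt{s/n}$ and $F_m(\tau)=F_m(\tau,0)$. The function $\psi_\gamma$ is concave, so $F_m$ is non-decreasing and subadditive in $\tau$. Also $F_{2m}\le2F_m$, because $t_{2m}\le t_m$.

**Lemma 2.1.** *Let $a\preceq\mu$, and let $f$ be concave and non-decreasing on $[0,\infty)$.*

*(i) If $f$ is continuous and $f(0)=0$, then $\sum_jf(a_j)\le\sum_jf(\mu_j)$.*

*(ii) We have $\mu^{(m)}\preceq\mu$. If $a_{m+1}=0$, then $\sum_{j\le m}f(a_j)\le\sum_{j\le m}f(\mu_j^{(m)})$, where $f(0)=-\infty$ is allowed. In particular, $F_m$ is non-decreasing in $m$.*

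*Proof.* (i) For $f(s)=s\wedge t$, use $\sum_j(a_j\wedge t)=\min_h(ht+\sum_{j>h}a_j)$. On $[0,1]$, a general $f$ is a positive mixture of these functions.

(ii) The sequence $\mu^{(m)}$ has the same total as $\mu$ and larger initial sums. Let $c+bs$ be a supporting line of $f$ at $t_m$. Let $\tilde f$ equal $bs$ on $[0,t_m]$ and $f-c$ beyond. Then $f\le c+\tilde f$, with equality on $[t_m,\infty)$. Apply (i) and (4) to $\tilde f$. □

**Lemma 2.2.** *Let $\tau\ge t_m$ and $\eta=\psi_\gamma(t_m)$. Then*
$$m\eta+\sum_{j\ge1}\psi_{\gamma+\eta}(\mu_j\wedge\tau)\le2F_m(\tau,\gamma).$$
*If also $\tau\ge\gamma\vee n^{-1}$, then $N(\tau)/n\le\min\{F_m(\tau,\gamma),F_m(1/n)\}$.*

*Proof.* Every term of $F_m(\tau,\gamma)$ is at least $\eta$. Since $n\eta(\gamma+\eta)\ge t_m$, we have $\psi_{\gamma+\eta}(s)\le s\eta/t_m$. The first claim follows from (4), applied to the function equal to $s\eta/t_m$ on $[0,t_m]$ and to $\psi_\gamma(s\wedge\tau)$ beyond.

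By (4) again, $N(\tau)/n=\sum_{j\le m}(\mu_j^{(m)}\wedge\tau)/(n\tau)$. The $j$th term is at most $(\mu_j^{(m)}\wedge\tau)/(n\gamma)$. It is also at most $\mu_j^{(m)}\wedge n^{-1}\le\psi_0(\mu_j^{(m)}\wedge n^{-1})\le\psi_0(\mu_j^{(m)}\wedge\tau)$. □

## 3 General Results on the Eigenvalues of a Kernel and Its Square

The two spectra are linked by the operator
$$S=\mathbb E\big[\|\varphi\|^2\,\varphi\otimes\varphi^*\big],\qquad\text{which satisfies}\qquad S\le C_1,\quad\mathbb E[E^2]\le S/n .$$
In finite dimension, the next lemma is the majorization theorem for Schur products of Bapat and Sunder (1985); see also Nielsen and Kempe (2001). We give a proof in our setting.

**Lemma 3.1.** $\lambda(S)\preceq\lambda(K_2)$.

*Proof.* Let $(s_i,v_i)$ be the eigenpairs of $S$ with $s_i>0$. Almost surely, $\varphi$ lies in the closed span of the $v_i$. The functions $f_i=\|\varphi\|\langle\varphi,v_i\rangle/\sqrt{s_i}$ are orthonormal in $L_2(P)$. Put $u=\varphi/\|\varphi\|$, with $u=0$ if $\varphi=0$. For orthonormal $g_1,\dots,g_h\in L_2(P)$,
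$$\sum_l\langle g_l,K_2g_l\rangle=\sum_l\big\|\mathbb E[g_l\,\varphi\otimes\varphi^*]\big\|^2=\sum_is_iw_i,\qquad w_i=\sum_l\big\|\mathbb E[g_lf_iu]\big\|^2 .$$
Bessel's inequality for $(g_l)$ gives $w_i\le1$, and for $(f_i)$ it gives $\sum_iw_i\le h$. Hence $\sum_{j\le h}\lambda_j(K_2)\le\sum_{j\le h}s_j$. Both operators have trace $\mathbb E\|\varphi\|^4$, and the claim follows. □

**Theorem 3.2.** *For every $P$,*
$$\sum_{j>d}\lambda_j(K_1)\le\Big(\sum_{j>d}\lambda_j(K_2)\Big)^{1/2}.$$
*Moreover, for every $m\ge1$,*
$$\Lambda_m/4\le\sup_{P\in\mathcal P(\mu)}\lambda_m(K_1)\le\Lambda_m .$$

*Proof.* If $V$ is spanned by the first $d$ eigenvectors of $S$, then $R(V)^2\le\mathbb E[\|\varphi\|^2\|\Pi_{V^\perp}\varphi\|^2]=\sum_{j>d}\lambda_j(S)$. Lemma 3.1 gives the first claim.

Now let $P\in\mathcal P(\mu)$ with $\lambda_m>0$. The operators $S$ and $C_1$ have the same null space, so the compression of $S$ to $V_m$ is invertible. Let $W$ be its inverse, extended by zero. Then
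$$\lambda_m\operatorname{tr}W\le\mathbb E\langle\varphi,W\varphi\rangle\le\big(\mathbb E\|\varphi\|^2\|W\varphi\|^2\big)^{1/2}=(\operatorname{tr}WSW)^{1/2}=(\operatorname{tr}W)^{1/2}.$$
By interlacing and Lemma 3.1, the spectrum of the compression is $\preceq\mu$. Lemma 2.1(ii) with $f(s)=-1/s$ gives $\operatorname{tr}W\ge\Lambda_m^{-2}$, so $\lambda_m\le\Lambda_m$. For the lower bound, take orthogonal directions and $\ell_j=\Lambda_m/4$ in Lemma B.1. □

## 4 Application to Kernel PCA

### 4.1 Uncentered Case

#### 4.1.1 The minimax rate without a gap

**Theorem 4.1.** *Under the assumptions of Section 2.2, put $L_r=\log\big(e+N(\Lambda_{d+r})/r\big)$. Then*
$$\mathfrak M(0)\asymp\mathfrak G(0)\asymp F_d(1/n)+\max_{1\le r\le d}\sqrt{L_r}\;F_r(\Lambda_{d+r}).\tag{6}$$

**Comments.** The first term is the cost of directions that never appear in the sample. The second is the cost of discarding the wrong $r$ directions out of $d+r$ whose variances are of order $\Lambda_{d+r}$. The logarithm appears when many more than $r$ of these directions can have the maximal noise level.

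Since $\Delta\ge R_n(V_d)-R_n(\widehat V_d)$, the upper bound also controls the bias of the sum of the $d$ largest eigenvalues of the normalized Gram matrix.

#### 4.1.2 Fast rates under a gap condition

By Theorem 3.2, the class $\mathcal P(\mu,\gamma)$ is empty if $\gamma>\Lambda_d$.

**Theorem 4.2.** *Under the assumptions of Section 2.2,*
$$\mathfrak G(\gamma)\lesssim F_d(\Lambda_d+1/n,\gamma)\qquad\text{for }0\le\gamma\le\Lambda_d,$$
$$\mathfrak M(\gamma)\gtrsim F_d(\Lambda_{2d}+1/n,\gamma)\qquad\text{for }0\le\gamma\le\Lambda_{2d}/16 .$$

The two right-hand sides differ by a factor of at most $\Lambda_d/\Lambda_{2d}$.

**Corollary 4.3.** *The rates in the table of Section 1 are those of $\mathfrak M(0)$ and $\mathfrak G(0)$ when $\mu_j\asymp j^{-\alpha}$ or $\mu_j\asymp e^{-aj}$. In the polynomial case, put $h=\min(d^{(\alpha+1)/(2\alpha)},n^{1/\alpha})$. There is $c>0$, depending only on the decay parameters, such that for $0<\gamma\le c\,d^{-(\alpha+1)/2}$,*
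$$\mathfrak M(\gamma)\asymp\mathfrak G(\gamma)\asymp\sum_{j\le d}\psi_\gamma\big((j\vee h)^{-\alpha}\big).\tag{7}$$
*This sum has order*
$$\min\Big\{\frac{d^{1-\alpha/2}}{\sqrt n},\ \frac{\gamma^{1-2/\alpha}}{n^{1/\alpha}},\ \frac{h^{1-\alpha}}{n\gamma}\Big\}\quad\text{if }1<\alpha<2,\qquad\min\Big\{\frac{h^{1-\alpha/2}}{\sqrt n},\ \frac{h^{1-\alpha}}{n\gamma}\Big\}\quad\text{if }\alpha>2 .$$

*Proof.* In the polynomial case, $N(t)\asymp t^{-1/\alpha}$ for $t\le1$. Hence $\mu_j^{(m)}\asymp j^{-\alpha}$, $\Lambda_m\asymp m^{-(\alpha+1)/2}$ and $\Lambda_d+1/n\asymp h^{-\alpha}$. Theorem 4.2 gives (7), also for $\gamma=0$.

For $\alpha>2$, the terms $j\le h$ determine the order of the sum. For $\alpha=2$ and $\gamma=0$, the sum has order $(1+\log(d/h))/\sqrt n$, with $1\le h\le d^{3/4}$. For $\alpha<2$, the two branches of $\psi_\gamma(j^{-\alpha})$ meet at $j_*=(n\gamma^2)^{-1/\alpha}$. The cases $j_*\ge d$, $h\le j_*\le d$ and $j_*\le h$ give the three stated expressions, in that order.

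In the exponential case, $N(t)=a^{-1}\log(1/t)+O(1)$ for $t\le1$. Hence $\mu_j^{(m)}\asymp e^{-aj}$, $\Lambda_m\asymp e^{-am/2}$ and $F_d(1/n)\asymp\min(d,\log2n)/n$. Moreover, $L_r\lesssim L_1\asymp\log(2d)$ and $F_r(\Lambda_{d+r})\le r\sqrt{\Lambda_{d+r}/n}$, with equality up to constants for $r=1$. So $r=1$ gives the order of the maximum in (6). □

### 4.2 Recentered Case

Let $\overline\varphi=\varphi-\mathbb E\varphi$, with covariance operator $\overline C_1$ and excess error $\overline{\mathcal E}$. Let $\widehat{\overline V}_d$ be the output of kernel PCA after subtraction of the empirical mean. The operator $K_2$ still refers to the uncentered kernel.

**Theorem 4.4.** *Let $P\in\mathcal P(\mu)$ satisfy $\lambda_d(\overline C_1)-\lambda_{d+1}(\overline C_1)\ge\gamma\ge0$. Then*
$$\mathbb E\,\overline{\mathcal E}(\widehat{\overline V}_d)\lesssim F_d(\Lambda_d+1/n,\gamma)+\psi_\gamma(\Lambda_d+1/n).$$
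*For $\gamma\le\Lambda_{2d}/16$, the lower bound of Theorem 4.2 also holds for the minimax value of $\mathbb E\,\overline{\mathcal E}$ over these laws.*

**Comments.** By concavity, the additional term is at most $2/\mu_1$ times the first term of the sum defining $F_d$. All the polynomial rates of Corollary 4.3 are therefore also the minimax rates of the centered problem, and recentered kernel PCA attains them.

## 5 Conclusion and Discussion

**Comparison with previous work.** For fixed $d$ and $\gamma>0$ and decay $j^{-\alpha}$, the bound (1) has order $n^{-\alpha/(1+\alpha)}$. It was already known that $1/n$ is achievable in this regime. For bounded kernels, Proposition 2.2 of Reiß and Wahl (2020) gives $\min\{\sqrt{d/n},1/(n\gamma)\}$. Corollary 4.3 improves both branches by polynomial factors, finds an intermediate regime $n^{-1/\alpha}$ when $\alpha<2$, and shows that nothing further can be gained on this class.

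The finer bounds of Reiß and Wahl, and those of Milbradt and Wahl (2020), assume that all marginals are sub-Gaussian relative to their variance, which boundedness does not imply. The lower bounds of Cai, Ma, and Wu (2013) and Wahl (2021) concern Gaussian models. El Hanchi, Erdogdu, and Maddison (2025) identify the asymptotic excess error through mixed fourth moments. Their finite-sample bound needs finite dimension, a positive gap, and a sample size at least proportional to the inverse squared gap.

Rudi, Canas, and Rosasco (2013) and, with recentering, Sterge and Sriperumbudur (2022) bound the reconstruction error through the spectrum of $K_1$. Our rates cannot be derived from the constraints $\lambda_m\le\Lambda_m$ alone. To see this, take $r=d$ and all $b_j=1$ in the proof of Proposition B.2(b). The resulting laws obey these constraints, yet they force an error of order $d\sqrt{\Lambda_{2d}/n}\asymp d^{(3-\alpha)/4}n^{-1/2}$ when $n\Lambda_{2d}\ge1$.

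**The role of the dimension.** For polynomial decay, Theorem 3.2 shows that the worst approximation error $R(V_d)$ has order $d^{-(\alpha-1)/2}$. If $\alpha<2$, the worst estimation error grows with $d$ and reaches this level at $d\asymp n$. Some growth in $d$ is thus unavoidable. If $\alpha>2$, the estimation rate decreases until $d\asymp n^{2/(\alpha+1)}$, then stays constant, and meets the approximation rate at $d\asymp n^{2/\alpha}$.

**Open issues.** We have not determined the optimal dependence on a confidence level, or on the gap when $\Lambda_d/\Lambda_{2d}$ is unbounded. When $\lambda_d=\lambda_{d+1}$, the bound (1) uses gaps between distinct eigenvalues, while our results apply only with $\gamma=0$.

## A Proofs of the upper bounds

### A.1 The localized bound

**Lemma A.1.** *Let $0\le\Sigma\le A$ be trace-class operators, and let $G$ be a random Hilbert-Schmidt operator with $\mathbb E[GG^*]\le9\Sigma/n$. Let $\tau,g>0$, let $\Pi$ be the spectral projector of $A$ on $[0,\tau]$, and put $\sigma_j=\lambda_j(\Sigma)\wedge\tau$. Define*
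$$Z=\|(A\vee\tau)^{-1/2}G\|^2,\qquad U=\sup_{\|B\|_{op}\le1}\big\{\langle B,\Pi G\rangle-g\|B\|^2\big\},$$
*where $B$ is Hilbert-Schmidt. Then $\mathbb EZ\lesssim\sum_j\sigma_j/(n\tau)$ and $\mathbb EU\lesssim\sum_j\psi_g(\sigma_j)$.*

*Proof.* The operator $J=\sqrt\tau(A\vee\tau)^{-1/2}$ is a contraction, and $J\Sigma J\le JAJ\le\tau$. Hence $\lambda_j(J\Sigma J)\le\sigma_j$. Taking the trace gives the first bound.

Since $\Pi J=\Pi$, we also have $\lambda_j(\Pi\Sigma\Pi)\le\sigma_j$. Let $(v_i)$ be an orthonormal basis of the range of $\Pi$ that diagonalizes $\Pi\Sigma\Pi$. With $x_i=\|B^*v_i\|\le1$ and $y_i=\|G^*v_i\|$,
$$\langle B,\Pi G\rangle-g\|B\|^2\le\sum_i(x_iy_i-gx_i^2)\le\sum_i\min(y_i,y_i^2/g).$$
Conclude with $\mathbb Ey_i^2\le9\langle v_i,\Sigma v_i\rangle/n$ and Jensen's inequality. □

If $P\in\mathcal P(\mu)$ and $\Sigma$ is $S$ or a compression of $S$, Lemmas 3.1 and 2.1(i) turn these bounds into
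$$\mathbb EZ\lesssim N(\tau)/n,\qquad\mathbb EU\lesssim\sum_j\psi_g(\mu_j\wedge\tau).\tag{8}$$

**Proposition A.2.** *If $P\in\mathcal P(\mu,\gamma)$ and $\tau\ge\max(2\lambda_{d+1},\gamma,1/n,t_{2d})$, then $\mathbb E\Delta\lesssim F_d(\tau,\gamma)$.*

*Proof.* Write $\mathcal E=\mathcal E(\widehat V_d)$, $\eta=\psi_\gamma(t_{2d})$ and $g=(\gamma+\eta)/16$. Use Lemma A.1 with $A=C_1$, $\Sigma=S$ and $G=E$. By (2) with $\theta=\lambda_{d+1}$, and by (3),
$$\|A^{1/2}(I-\Pi)D\|^2\le2\mathcal E,\qquad g\|D\|^2\le\mathcal E/8+d\eta.\tag{9}$$
Splitting $G=(I-\Pi)G+\Pi G$ gives
$$\langle D,G\rangle\le\sqrt{2\mathcal EZ}+g\|D\|^2+U\le\mathcal E/4+4Z+d\eta+U.\tag{10}$$
The left side is $\Delta\ge\mathcal E$. By (8) and Lemma 2.2, $\mathbb E\Delta\lesssim F_{2d}(\tau,\gamma)\le2F_d(\tau,\gamma)$. □

The upper bound of Theorem 4.2 follows with $\tau=2\Lambda_d+1/n$. This choice is admissible by (5) and Theorem 3.2.

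### A.2 Upper bound in Theorem 4.1

Let $P\in\mathcal P(\mu)$ and $\lambda=\lambda_{d+1}$. If $\lambda\le2\Lambda_{2d}+1/n$, Proposition A.2 with $\tau=4\Lambda_{2d}+2/n$ gives $\mathbb E\Delta\lesssim F_d(\Lambda_{2d})+F_d(1/n)$, which suffices.

Assume now that $\lambda>2\Lambda_{2d}+1/n$. Let $d+r$ be the number of eigenvalues of $C_1$ that are at least $\lambda/2$, and put $\Lambda=\Lambda_{d+r}$. Theorem 3.2 implies $1\le r<d$ and $\lambda\le2\Lambda$.

Let $\Pi_-$ and $\Pi_0$ be the spectral projectors of $C_1$ on $[0,\lambda/2)$ and $[\lambda/2,2\lambda]$. Put $\Pi'=I-\Pi_0$, $E_0=\Pi_0E\Pi_0$ and $Z=\|(C_1\vee\lambda)^{-1/2}E\|^2$. By (8) and Lemma 2.2 with $m=2d$,
$$\mathbb EZ\lesssim N(\lambda)/n\le2F_d(1/n).$$

**Step 1: eigenvalues far from $\lambda$.** On the range of $\Pi'$ we have $C_1\vee\lambda\le2|C_1-\lambda|$. Since $D$ and $E$ are self-adjoint, (2) gives
$$\langle D,E-E_0\rangle=\langle D,\Pi'E(I+\Pi_0)\rangle\le2\sqrt{2\mathcal EZ}.$$

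**Step 2: eigenvalues near $\lambda$.** Let $B_0=\Pi_0(I-\Pi_{\widehat V_d})\Pi_0$. Then $\langle D,E_0\rangle=\langle B_0,-E_0\rangle+\xi$, where $\xi=\operatorname{tr}((I-\Pi_{V_d})E_0)$ has mean zero.

Put $x=\operatorname{tr}(\Pi_{\widehat V_d}\Pi_-)$. By (2), $x\le2\mathcal E/\lambda$. As $I-\Pi_-$ has rank $d+r$,
$$\operatorname{tr}B_0\le\operatorname{tr}\big((I-\Pi_{\widehat V_d})(I-\Pi_-)\big)=r+x .$$
Split $B_0=\frac r{r+x}B_0+\frac x{r+x}B_0$. The second summand has squared norm at most $x$, and $\|E_0\|^2\le2\lambda Z$. Therefore
$$\langle B_0,-E_0\rangle\le T+2\sqrt{\mathcal EZ},\qquad T=\sup\{\langle B,-E_0\rangle:0\le B\le I,\ \operatorname{tr}B\le r\}.$$
Together with Step 1, this gives $\Delta\le5\sqrt{\Delta Z}+T+\xi$. Hence $\mathbb E\Delta\lesssim\mathbb EZ+\mathbb ET$. It remains to prove that $\mathbb ET\lesssim\sqrt{L_r}F_r(\Lambda)$.

**Step 3a: the case $\Lambda\ge t_r$.** Put $S_0=\Pi_0S\Pi_0$. Apply Lemma A.1 with $A=C_1$, $\Sigma=S_0$, $G=-E_0$, $\tau=4\Lambda$ and $g=\psi_0(t_r)$. Here $\Pi G=G$, so $T\le rg+U$. By (8) and Lemma 2.2, $\mathbb ET\lesssim F_r(4\Lambda)\lesssim F_r(\Lambda)$.

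**Step 3b: the case $\Lambda<t_r$.** Now $F_r(\Lambda)=r\sqrt{\Lambda/n}$. We have $\lambda_j(S_0)\le\lambda_j(S)\wedge4\Lambda$, so
$$\|S_0\|_{op}\le4\Lambda,\qquad\operatorname{tr}S_0\le4\Lambda N(\Lambda).$$
We work on the finite-dimensional range of $\Pi_0$. Lieb's concavity theorem implies $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$ for a fixed self-adjoint matrix $H$ and a bounded random self-adjoint matrix $Y$ (Tropp, 2012, Corollary 3.3). For $Y\le0$, we have $\log\mathbb Ee^Y\le\mathbb Ee^Y-I\le\mathbb EY+\mathbb EY^2/2$. Applying these facts to each observation in turn gives, for $\beta>0$,
$$\mathbb E\operatorname{tr}e^{-\beta E_0}\le\operatorname{tr}e^{\beta^2S_0/(2n)}.$$
Following Hsu, Kakade, and Zhang (2012), we use the nonnegative convex function $\Phi(y)=e^y-1-y$ to remove the ambient dimension. Take $\beta=\sqrt{nL_r/\Lambda}$. Since $\mathbb EE_0=0$, convexity of the exponential yields
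$$\mathbb E\operatorname{tr}\Phi(-\beta E_0)\le\operatorname{tr}\big(e^{\beta^2S_0/(2n)}-I\big)\le N(\Lambda)e^{2L_r}\le re^{3L_r}.$$
The variable $T$ is the sum of the positive parts of the $r$ largest eigenvalues of $-E_0$. By Jensen's inequality, $\Phi(\beta\,\mathbb ET/r)\le e^{3L_r}\le\Phi(4L_r)$. Thus $\mathbb ET\le4r\sqrt{\Lambda L_r/n}$. □

### A.3 Upper bound in Theorem 4.4

In this proof, $D$ and $\mathcal E$ refer to the centered problem. Since $\overline C_1\le C_1$, we have $\gamma\le\lambda_d(\overline C_1)\le\Lambda_d$. Take $\tau=2\Lambda_d+1/n$, with $\eta$ and $g$ as in Proposition A.2. Then (9) and (10) hold with $A=\overline C_1$ and any $G$.

The empirical covariance is $P_n(\overline\varphi\otimes\overline\varphi^*)-(P_n\overline\varphi)\otimes(P_n\overline\varphi)^*$. Hence
$$\mathcal E\le(P_n-P)\langle D\overline\varphi,\overline\varphi\rangle+\|P_n\overline\varphi\|^2,\tag{11}$$
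and the last term has expectation at most $1/n$.

The difficulty is that recentering can make short vectors long. We therefore recenter separately at each scale. Let $\mathcal A_i=\{\|\varphi\|\le2^{-i}\}$, $\pi_i=P(\mathcal A_i)$ and $c_i=\mathbb E[\varphi\mid\mathcal A_i]$, keeping only the indices $i\ge0$ with $\pi_i>0$. Set $\widetilde\varphi=\varphi-c_i$ on $\mathcal A_i\setminus\mathcal A_{i+1}$, and $\widetilde\varphi=0$ if $\varphi=0$. Then $\|\widetilde\varphi\|\le3\|\varphi\|$. Telescoping the quantities $\langle D(\varphi-c_i),\varphi-c_i\rangle$ gives the uniformly convergent expansion
$$\langle D\overline\varphi,\overline\varphi\rangle=\langle D\overline\varphi,\widetilde\varphi\rangle+\sum_{i\ge1}\langle D(c_i-c_{i-1}),y_i\rangle-\sum_{i\ge1}\langle D(c_i-c_0),z_i\rangle,$$
where $y_i=\mathbf 1_{\mathcal A_i}(2\varphi-c_i-c_{i-1})$ and $z_i=\mathbf 1_{\mathcal A_i\setminus\mathcal A_{i+1}}\widetilde\varphi$.

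By the Cauchy-Schwarz inequality, $\pi_i(c_i-c_0)\otimes(c_i-c_0)^*\le A$. As $\pi_i\le\pi_{i-1}$, it follows that
$$(P_n-P)\langle D\overline\varphi,\overline\varphi\rangle\le\langle D,G\rangle+\zeta\,\|DA^{1/2}\|_{op},\tag{12}$$
where
$$G=(P_n-P)(\overline\varphi\otimes\widetilde\varphi^*),\qquad\zeta=\sum_{i\ge1}\pi_i^{-1/2}\big(2\|(P_n-P)y_i\|+\|(P_n-P)z_i\|\big).$$
Both $y_i$ and $z_i$ vanish outside $\mathcal A_i$, and their norms are at most $5\cdot2^{-i}$ and $2\cdot2^{-i}$. Minkowski's inequality gives $\mathbb E\zeta^2\le144/n$.

For the first term in (12), note that $\mathbb E[GG^*]\le9\Sigma/n$ with $\Sigma=\mathbb E[\|\varphi\|^2\,\overline\varphi\otimes\overline\varphi^*]\le A$. The operators $\Sigma$ and $S$ have the same compression to $c_0^\perp$, so $\lambda_{j+1}(\Sigma)\le\lambda_j(S)$. The bounds (8) therefore hold with additional terms $1/n$ and $\psi_g(\tau)$, respectively, and we apply (10).

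For the second term, (9) gives $\|DA^{1/2}\|_{op}\le\sqrt{2\mathcal E}+\sqrt\tau\min(1,\|D\|)$. Using (9) once more,
$$\zeta\,\|DA^{1/2}\|_{op}\le\mathcal E/4+4\zeta^2+d\eta+\min(\sqrt\tau\,\zeta,\ \tau\zeta^2/g).$$
Insert both estimates into (11) and take expectations. Since $1/n\le\psi_\gamma(\tau)$ and $\psi_g\le16\psi_\gamma$, Lemma 2.2 gives $\mathbb E\mathcal E\lesssim F_d(\tau,\gamma)+\psi_\gamma(\tau)$. □

## B Proofs of the lower bounds

All laws below are symmetric. Their centered and uncentered excess errors coincide, so the lower bound of Theorem 4.4 follows with that of Theorem 4.2. The testing arguments are the classical ones of Assouad and Fano (see Tsybakov, 2009).

### B.1 A family of laws

Fix $m\ge1$ and a non-increasing sequence $a\preceq\mu$. For $j\le m$, put
$$s_j=a_j\vee\mu_j^{(m)},\qquad b_j=1\wedge(s_j/\Lambda_m).$$
Let $u_1,\dots,u_m$ be unit vectors, each non-orthogonal to at most one of the others. For $\ell\in[0,\Lambda_m/4]^m$, put $p_j=\ell_j/b_j$. Let $P_\ell$ give mass $p_j/2$ to each of the points $\pm\sqrt{b_j}\,u_j$, and the remaining mass to $0$.

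**Lemma B.1.** *We have $\sum_jp_j\le1/2$, $C_1=\sum_j\ell_j\,u_j\otimes u_j^*$ and $P_\ell\in\mathcal P(\mu)$. If all $\ell_j'>0$, then*
$$\mathrm{KL}(P_\ell^{\otimes n},P_{\ell'}^{\otimes n})\le2n\sum_j\frac{(\ell_j-\ell_j')^2}{b_j\ell_j'}.\tag{13}$$

*Proof.* By (5), $\sum_jp_j\le\frac14\sum_j(\Lambda_m+\Lambda_m^2/s_j)\le\frac12$. The formula for $C_1$ is immediate.

The nonzero spectrum of $K_2$ is that of the matrix $(\sqrt{w_iw_j}\langle u_i,u_j\rangle^2)_{i,j}$, where $w_j=p_jb_j^2\le s_j/4$. This matrix is at most $2\operatorname{diag}(w)$. Hence $\lambda_j(K_2)\le(a_j+\mu_j^{(m)})/2$ for $j\le m$, and $\lambda(K_2)\preceq\mu$.

Finally, bound the Kullback-Leibler divergence by the $\chi^2$ divergence. By the Cauchy-Schwarz inequality, the atom at $0$ contributes at most $\sum_j(p_j-p_j')^2/p_j'$, which is the contribution of all the other atoms. □

**Proposition B.2.** *Let $1\le r\le d$ and $\Lambda=\Lambda_{d+r}$.*

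*(a) Put $\delta_j'=\psi_0(\mu_j^{(d)}\wedge n^{-1})$. If $\gamma\le\Lambda_d/4$, then $\mathfrak M(\gamma)\gtrsim\sum_{j\le d}\delta_j'\,\mathbf 1\{\delta_j'\ge4\gamma\}$.*

*(b) Put $\delta_j=\Lambda\wedge\psi_0(\mu_j^{(r)}\wedge\Lambda)$. If $\gamma\le\Lambda/16$, then $\mathfrak M(\gamma)\gtrsim\sum_{j\le r}\min(\delta_j,\delta_j^2/\gamma)$.*

*(c) Put $q=\lfloor N(\Lambda)/r\rfloor$. If $q\ge55$, then $\mathfrak M(0)\gtrsim r\sqrt{\Lambda\log(q)/n}$.*

*Proof of (a): unseen directions.* Take $m=d$, $a=0$ and $\ell_j=\Lambda_d/4$. Draw the $u_j$ independently and uniformly from $d$ disjoint sets of $2d$ vectors of an orthonormal basis.

For $j\in J=\{j:\delta_j'\ge4\gamma\}$, modify the construction by setting $b_j=n\delta_j'\le1$ and $p_j=1/(4n)$, so that $\ell_j=\delta_j'/4$. The total mass away from $0$ is at most $3/4$, because $d\le n$. We still have $p_jb_j^2\le\mu_j^{(d)}/4$. The operator $C_1$ has rank $d$ and $\lambda_d\ge\gamma$, so the law lies in $\mathcal P(\mu,\gamma)$, and
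$$\mathcal E(V)=\sum_j\ell_j\big(1-\|\Pi_Vu_j\|^2\big).$$
For $j\in J$, the direction $u_j$ is absent from the sample with probability at least $3/4$. Given such a sample, $u_j$ is still uniform on its set, so $\|\Pi_{\widetilde V}u_j\|^2$ has conditional mean at most $1/2$. The Bayes risk is thus at least $\frac38\sum_{j\in J}\ell_j$.

*Proof of (b): rotations in planes.* Take $m=d+r$, $a=\mu^{(r)}$ and $\theta=\Lambda/8$. For $j\le r$, put
$$\varepsilon_j=\frac{\delta_j}{4\Lambda},\qquad\rho_j=\frac{\delta_j\vee16\gamma}{2\Lambda},\qquad\text{so that}\quad2\varepsilon_j\le\rho_j\le\tfrac12 .$$
Choose $\langle u_j,u_{r+j}\rangle=\rho_j$, with all other pairs orthogonal. For $\omega\in\{-1,1\}^r$ and $j\le r$, set $\ell_j=\theta(1+\omega_j\varepsilon_j)$ and $\ell_{r+j}=\theta$. Set $\ell_j=2\theta$ for $j>2r$.

Let $e_j$ and $f_j$ be the normalizations of $u_j+u_{r+j}$ and $u_j-u_{r+j}$. On the plane they span, Weyl's inequality places the eigenvalues of $C_1$ within $\theta\rho_j/2$ of $\theta(1\pm\rho_j)$. So exactly $d$ eigenvalues of $C_1$ exceed $\theta$, and $\lambda_d-\lambda_{d+1}\ge\theta\min_j\rho_j\ge\gamma$.

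In this plane, $\langle C_1e_j,f_j\rangle=\frac12\theta\omega_j\varepsilon_j(1-\rho_j^2)^{1/2}$, and the two eigenvalues differ by at most $3\theta\rho_j$. The off-diagonal entry of the leading projector equals the off-diagonal entry of $C_1$ divided by the difference of the eigenvalues. Hence
$$\omega_j\langle\Pi_{V_d}e_j,f_j\rangle\ge\frac{\varepsilon_j}{8\rho_j}.$$
Given an estimator, let $\widetilde\omega_j\in\{-1,1\}$ be the sign of $\langle\Pi_{\widetilde V}e_j,f_j\rangle$. By (2),
$$\mathcal E(\widetilde V)\ge\sum_{j\le r}\frac{\theta\rho_j}2\langle De_j,f_j\rangle^2\ge2^{-13}\sum_{j\le r}\frac{\delta_j^2}{\delta_j\vee16\gamma}\,\mathbf 1\{\widetilde\omega_j\ne\omega_j\}.$$
Since $\Lambda b_j=\mu_j^{(r)}\wedge\Lambda$, inequality (13) bounds the divergence caused by flipping $\omega_j$ by $n\delta_j^2/(12\Lambda b_j)\le1/12$. By Pinsker's inequality, each sign is wrong with probability at least $1/4$ under the uniform prior. This proves (b).

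*Proof of (c): one weak direction among many.* Let $a$ consist of $rq$ copies of $\Lambda$. Then $a\preceq\mu$, because $\sum_{j>h}\mu_j\ge\Lambda(N(\Lambda)-h)$. Also $rq\le N(\Lambda)\le d+r$, by (5).

If $n\Lambda<\log q$, Lemma 2.1(ii) gives
$$2F_d(1/n)\ge F_{2d}(1/n)\ge rq\sqrt{\frac{\Lambda}{n\log q}}\ge r\sqrt{\frac{\Lambda\log q}n},$$
and the claim follows from (a).

Otherwise, take $m=d+r$, orthogonal $u_j$, $\theta=\Lambda/8$ and $\varepsilon=\sqrt{\log(q)/(n\Lambda)}\le1$. The first $rq$ indices have $b_j=1$. Divide them into $r$ groups of size $q$, and draw an index $\omega_i$ uniformly from each group, independently. Set $\ell_{\omega_i}=\theta(1-\varepsilon)$, and $\ell_j=\theta$ for all other $j$. Let $P_0$ be the law with all $\ell_j=\theta$. By (13), $\mathrm{KL}(P_\ell^{\otimes n},P_0^{\otimes n})\le\frac r4\log q$.

The numbers $1-\|\Pi_{\widetilde V}u_j\|^2$, for $j\le m$, sum to at least $r$. Scale them down to numbers $y_j\in[0,1]$ with sum $r$. Since $R(\widetilde V)\ge\sum_j\ell_jy_j$ and $R(V_d)=r\theta(1-\varepsilon)$,
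$$\mathcal E(\widetilde V)\ge\theta\varepsilon(r-Y),\qquad Y=\sum_{i\le r}y_{\omega_i}.$$
Let $\mathbb E_0$ denote expectation when the sample is drawn from $P_0$ independently of $\omega$. The inequality $q^y\le1+qy$ on $[0,1]$ gives
$$\mathbb E_0\,q^Y\le\mathbb E_0\prod_{i\le r}\Big(1+\sum_{j\in\text{group }i}y_j\Big)\le e^r .$$
The variational inequality for relative entropy now yields $(\log q)\,\mathbb EY\le\frac r4\log q+r$. As $\log q\ge4$, we get $\mathbb EY\le r/2$. The Bayes risk is therefore at least $\theta\varepsilon r/2=\frac r{16}\sqrt{\Lambda\log(q)/n}$. □

### B.2 Completion of the proofs

*Lower bound in Theorem 4.1.* Part (a) gives $\mathfrak M(0)\gtrsim F_d(1/n)$. Fix $r$, and let $\Lambda$ and $q$ be as in Proposition B.2.

If $q\ge55$, then $\Lambda\le t_r$ and $L_r\le2\log q$. Part (c) gives $\mathfrak M(0)\gtrsim\sqrt{L_r}F_r(\Lambda)$.

If $q<55$, then $L_r$ is bounded by a universal constant. When $n\Lambda\ge1$, part (b) gives $\mathfrak M(0)\gtrsim F_r(\Lambda)$. When $n\Lambda<1$, we have $F_r(\Lambda)\le F_d(1/n)$. □

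*Lower bound in Theorem 4.2.* Take $r=d$ and $\Lambda=\Lambda_{2d}$. By subadditivity, it suffices to show that $\mathfrak M(\gamma)\gtrsim F_d(\Lambda\vee n^{-1},\gamma)$. If $n\Lambda\ge1$, this is part (b).

If $n\Lambda<1$, the target is $\sum_{j\le d}\min(\delta_j',\delta_j'^{\,2}/\gamma)$. The terms with $\delta_j'\ge\Lambda$ are covered by part (a), since $\Lambda\ge4\gamma$. For the other terms, $\mu_j^{(d)}\wedge n^{-1}<n\Lambda^2<\Lambda<1/n$. Thus $\delta_j'=\delta_j$, and they are covered by part (b). □
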